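\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent{\em Proof.}}{\hfill$\Box$\vskip 0.4cm}
\newcommand{\RR}{\mathbf R}
\newcommand{\CC}{\mathbf C}
\newcommand{\dom}{\mathop{\mathbf{dom}}}

\begin{document}

\title{\bf The Exact Complexity of the Auxiliary Problem Principle with Arbitrarily Varying Core Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The auxiliary problem principle decomposes a linearly constrained convex program by linearizing its coupling terms and adding the Bregman distance of a core function. Zhao, Zhu and Jiang (2015) proposed to let the core change freely between iterations, subject only to uniform curvature bounds $0<\beta\le B$. We determine exactly what this freedom costs. Let $\theta=\arcsin\frac{B-\beta}{B+\beta}$. We first show that their method, VAPP-AL, can diverge whenever $\beta<B$. We then give a decomposition method, based on fractional averages of both iterates and gradients, whose objective error and infeasibility after $t$ auxiliary problems are $O(t^{-(1-\theta/\pi)})$ for every sequence of cores. Without coupling constraints the rate is $O(t^{-(2-2\theta/\pi)})$. The objective may be nonsmooth and nonseparable, the cores may be nonquadratic and chosen adversarially, and the domain may be unbounded. No deterministic rule for setting prices can improve either rate by more than a constant factor. For $\beta=B$ the two rates are the classical $1/t$ and $1/t^2$.
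\end{abstract}

\section{Introduction}
We study convex programs in $N$ blocks that are coupled through both the objective and the constraints:
\begin{equation}
\begin{array}{lll}
\mbox{(P):}&\min&F(u)=G(u_1,\ldots,u_N)+\sum_{i=1}^NJ_i(u_i)\\
&{\rm s.t.}&Au=\sum_{i=1}^NA_iu_i=b,\qquad u_i\in U_i,\quad i=1,\ldots,N.
\end{array}
\end{equation}
Here $G$ is smooth, $J=\sum_iJ_i$ may be nonsmooth, $A\in\RR^{m\times n}$, and $U=U_1\times\cdots\times U_N$. The augmented Lagrangian $L_\gamma(u,p)=F(u)+\langle p,Au-b\rangle+\frac\gamma2\|Au-b\|^2$ does not split over the blocks. The auxiliary problem principle of Cohen~\cite{Cohen80} and Cohen and Zhu~\cite{CohenZ} restores separability by linearizing the coupling terms and adding the Bregman distance of a separable core function. Zhao, Zhu and Jiang~\cite{ZZJ} allow a new core $K^k$, with distance $D_K^k(u,v)=K^k(u)-K^k(v)-\langle\nabla K^k(v),u-v\rangle$, at every step.

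\noindent\rule{\textwidth}{1.5pt}
{\bf Varying auxiliary problem principle (VAPP-AL)}\\
\rule[0.25\baselineskip]{\textwidth}{0.5pt}
\textbf{for} $k=0,1,\ldots$, \textbf{do}
\begin{eqnarray*}
u^{k+1}&\leftarrow&\arg\min_{u\in U}\ \langle\nabla G(u^k),u\rangle+J(u)+\langle p^k+\gamma(Au^k-b),Au\rangle+\tfrac1\epsilon D_K^k(u,u^k);\\
p^{k+1}&\leftarrow&p^k+\rho(Au^{k+1}-b).
\end{eqnarray*}
\textbf{end for}\\
\rule[0.25\baselineskip]{\textwidth}{1.5pt}

Their aim is that each subsystem may use whatever core suits it at that moment, such as a Newton, Jacobi or Gauss--Seidel model. They require only that every $K^k$ be $\beta$-strongly convex with $B$-Lipschitz gradient, and they state convergence and an $O(1/t)$ rate under this hypothesis. The proof of~\cite[Theorem~2]{ZZJ}, however, uses weights that are bounded away from zero and satisfy $m^{k+1}\le(\beta/B)m^k$. No such weights exist if $\beta<B$. This leaves open whether freely varying cores can be coordinated, and how fast. Three lines of work bear on the question.

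\begin{itemize}
\item {\bf Methods with a fixed core}\\
With a fixed Euclidean core, the optimal error after $t$ steps has order $B_GR^2/t^2+\|A\|RD/t$. Here $B_G$ is the Lipschitz constant of $\nabla G$, and $R$ and $D$ bound the primal and dual distances to a saddle point. The upper bound is obtained by smoothing~\cite{Nesterov05} or by accelerated primal-dual methods~\cite{CLO}. A matching lower bound is given by Ouyang and Xu~\cite{OuyangXu}.

\item {\bf Variable metric methods}\\
Variable metric multiplier and primal-dual methods~\cite{HLHY,CombettesVu,SuzukiOno} tie each metric to the previous one, typically by $M_{k+1}\preceq(1+\eta_k)M_k$ with $\sum_k\eta_k<\infty$. So do accelerated variable metric methods~\cite{BPR}. Such conditions force the metrics to settle down. Under uniform bounds alone, the proximal gradient method has rate $O(1/t)$ when level sets are bounded~\cite{ScheinbergTang}. Applied to a quadratic penalty on a bounded domain, this gives only $O(t^{-1/2})$ for (P).

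\item {\bf Variable preconditioning and inexact gradients}\\
Golub and Overton~\cite{GolubOverton} analyze the Chebyshev iteration with inexact preconditioning. Knyazev and Lashuk~\cite{KnyazevLashuk} show that a variable preconditioner can reduce conjugate gradients to steepest descent. The closest result to ours is due to Vasin and Gasnikov~\cite{VasinGasnikov}. They consider unconstrained problems whose gradients carry a relative error $\sin\theta$, and prove a lower bound of order $t^{-(2-2\theta/\pi)}$ for linear-span methods. The upper bounds they compare with, such as~\cite{VTG}, have order $1/t$ at a fixed error level.
\end{itemize}

We answer the question up to constant factors. Put
\begin{equation}\label{eq:theta}
\theta=\arcsin\frac{B-\beta}{B+\beta},\qquad \sigma=1-\frac\theta\pi=\frac12+\frac2\pi\arctan\sqrt{\frac\beta B}\ \in\Big(\frac12,1\Big].
\end{equation}
With arbitrarily varying cores, the best error that price coordination can guarantee has order
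\[
\frac{B_GR^2}{t^{2\sigma}}+\frac{\|A\|RD}{t^{\sigma}}.
\]
Thus $t$ steps with varying cores are worth $t^\sigma$ steps with a fixed core. Theorem~\ref{thm:upper} gives a method that attains this order, and so improves the rates $1/t$ and $t^{-1/2}$ above for every ratio $B/\beta$. Theorem~\ref{thm:lower} gives the matching lower bound for all deterministic price rules, without a linear-span assumption. In particular, no change of the multiplier update can recover the $O(1/t)$ rate stated in~\cite{ZZJ}. VAPP-AL itself can diverge (Proposition~\ref{prop:div}).

Several ingredients are borrowed. The averaging weights are those of discrete fractional integration~\cite{Lubich}, and the use of fractional order to keep a constant phase margin goes back to Bode~\cite{Bode}. The pull toward the initial point is Halpern's~\cite{Halpern}, and the constraint is handled by smoothing as in~\cite{Nesterov05}. Lemma~\ref{lem:J} is an inequality of Zames--Falb and Willems--Brockett type~\cite{ZamesFalb,WillemsBrockett}, a tool brought to optimization in~\cite{LRP}. The hard instance follows the strategy of~\cite{VasinGasnikov}. The main new step is to split the fractional filter equally between iterates and gradients. A single test sequence then controls the nonsmooth term, the nonquadratic coupling and the varying cores at the critical exponent.

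Section~2 states the assumptions and the method. Section~3 proves its convergence rate. Section~4 contains the divergence example and the lower bound, and Section~5 concludes.

\section{Doubly Averaged Varying Auxiliary Problem Principle (DA-VAPP)}
\subsection{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. We set $J=+\infty$ outside $U$, so that $\partial J$ accounts for the constraint $u\in U$.

\begin{assumption}\label{as:1}{\rm
\begin{itemize}
\item[(i)] $U$ is closed and convex, and $J$ is proper, closed and convex.
\item[(ii)] $G$ is convex on $\RR^n$ with $B_G$-Lipschitz gradient, and $B_G+\|A\|>0$.
\item[(iii)] The Lagrangian has a saddle point $(u^*,p^*)$. That is, $Au^*=b$ and $F(u)+\langle p^*,Au-b\rangle\ge F^*:=F(u^*)$ for all $u$.
\end{itemize}}
\end{assumption}

\begin{assumption}\label{as:2}
Every core $K^k$ is $\beta$-strongly convex with $B$-Lipschitz gradient on an open convex set containing $U$.
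\end{assumption}
Nothing links one core to the next. The cores may depend on the iterates and may be chosen by an adversary. Besides $\theta$ and $\sigma$ from~\eqref{eq:theta}, we use the constants
\[
c=\frac{B+\beta}2,\qquad\delta=\sin\theta,\qquad a=\frac12-\frac\theta\pi,\qquad\eta=\frac{1-\delta}\pi,\qquad M=\Big\lceil\ln\frac{768}{\eta^3}\Big\rceil .
\]
They satisfy $0<a\le\frac12$, $\cos\pi a=\delta$, $2\sigma=1+2a$ and $c\eta=\beta/\pi$. Also $\eta\le a$, because $1-\cos\pi a\le\pi a$.

For $0<\mu<1$ and $\lambda=1-\mu$, define weights by
\begin{equation}\label{eq:w}
\sum_{j\ge0}w_jz^j=\Big(\frac{\mu}{1-\lambda z}\Big)^a,\qquad\mbox{that is,}\qquad w_0=\mu^a,\quad w_j=\lambda\,\frac{j-1+a}{j}\,w_{j-1}.
\end{equation}
They are positive and sum to one. Let $\omega_k=w_0+\cdots+w_{k-1}$ for $k\ge1$, and $\omega_k=0$ for $k\le0$.

\subsection{DA-VAPP method for (P)}
The method runs in stages of doubling length. The counter $k$ restarts in each stage, and $K^k$ denotes whichever core is in use at that step.

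\noindent\rule{\textwidth}{1.5pt}
{\bf Doubly averaged varying auxiliary problem principle (DA-VAPP)}\\
\rule[0.25\baselineskip]{\textwidth}{0.5pt}
Initialize $x^0\in\dom J$ and $\gamma_0>0$\\
\textbf{for} $s=1,2,\ldots$, \textbf{do}\\
\hspace*{1em}Set $\mu=2^{-s}$, $\lambda=1-\mu$, $T=M2^s$, $\gamma=\gamma_s=2^{\sigma s}\gamma_0$ and $\epsilon=\beta/\big(2\pi\mu^{2a}(B_G+\gamma\|A\|^2)\big)$.\\
\hspace*{1em}Take $w_j$ from~\eqref{eq:w}. Set $u^k=x^{s-1}$ and $v^k=0$ for all $k\le0$.\\
\hspace*{1em}\textbf{for} $k=1,\ldots,T$, \textbf{do}
\begin{eqnarray}
\bar u^k&\leftarrow&\lambda u^{k-1}+\mu\big((1-\lambda^k)x^0+\lambda^ku^0\big);\label{eq:center}\\
\hat y^k&\leftarrow&w_0(\bar u^k+\lambda v^{k-1})+\sum_{j\ge1}w_ju^{k-j};\label{eq:pred}\\
p^k&\leftarrow&\gamma\sum_{j=0}^{k-1}w_j(A\hat y^{k-j}-b);\label{eq:price}\\
u^k&\leftarrow&\arg\min_{u\in U}\ \Big\langle\sum_{j=0}^{k-1}w_j\nabla G(\hat y^{k-j}),u\Big\rangle+\omega_kJ(u)+\langle p^k,Au\rangle+\frac1\epsilon D_K^k(u,\bar u^k);\label{eq:AP}\\
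v^k&\leftarrow&u^k-\bar u^k.\nonumber
\end{eqnarray}
\hspace*{1em}\textbf{end for}\\
\hspace*{1em}$x^s\leftarrow\sum_{j\ge0}w_ju^{T-j}$.\\
\textbf{end for}\\
\rule[0.25\baselineskip]{\textwidth}{1.5pt}

The infinite sums are finite combinations, since $\sum_{j\ge k}w_ju^{k-j}=(1-\omega_k)u^0$. The points $\bar u^k$ and $x^s$ are convex combinations of points of $\dom J$, so the method is well defined.

\subsection{Implementations of DA-VAPP}
Problem~\eqref{eq:AP} has the same form as the auxiliary problem of VAPP-AL. It splits into $N$ independent subproblems when $K^k$ is separable. Each step needs one gradient of $G$ and one product with each of $A$ and $A^\top$. The extra cost is memory, since the iterates and gradients of the current stage are stored. The averages are convolutions and can be computed in $O(\log^2T)$ vector operations per step on average~\cite{HLS}. The coordinator never evaluates a core.

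The steps only combine points with points and gradients with gradients. Hence the assumptions may be read in any fixed inner product on $\RR^n$, provided $B_G$, $\|A\|$ and distances are measured in it. For example, suppose that the Hessian of the $i$-th block of $K^k$ stays between $\beta H_i$ and $BH_i$ for fixed matrices $H_i\succ0$. Then the exponent depends only on $B/\beta$, and not on the scaling or conditioning of the $H_i$.

As an illustration, consider the Newton type core for $l_1$-regularized logistic regression in~\cite[Section~2.3]{ZZJ}, with $m$ samples and labels $\pm1$. Its varying diagonal entries lie in $(0,\frac1{4m}]$. Adding $\frac1{8m}$ to each gives $B/\beta=3$, so $\theta=\pi/6$ and the rate is $O(t^{-5/6})$.

\section{Convergence Analysis for DA-VAPP}
The following theorem is our main result.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $R=\|x^0-u^*\|$ and $D\ge\|p^*\|$. Let $x$ be the latest of the points $x^s$ available after $t\ge1$ auxiliary problems. Then
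\begin{equation}\label{eq:main}
|F(x)-F^*|+D\|Ax-b\|\le C\left(\frac{B_GR^2}{t^{2\sigma}}+\frac{\gamma_0\|A\|^2R^2+D^2/\gamma_0}{t^{\sigma}}+\frac{|F(x^0)-F^*|}{t^3}\right),
\end{equation}
where $C\le C_0(B/\beta)^2\ln^2(2B/\beta)$ for an absolute constant $C_0$. Moreover, $\{x^s\}$ is bounded and each of its cluster points solves (P).
\end{theorem}

Every $\gamma_0>0$ gives the rate $O(t^{-\sigma})$. The choice $\gamma_0=D/(\|A\|R)$ turns the middle term into $2\|A\|RD/t^\sigma$. If there is no coupling constraint, we take $A=0$ and $D=0$, and the rate is $O(t^{-2\sigma})$.

The proof uses three lemmas. The first contains all that we need to know about the cores.

\begin{lemma}\label{lem:sector}
Under Assumption~\ref{as:2}, $\|\nabla K^k(u)-\nabla K^k(v)-c(u-v)\|\le\delta c\|u-v\|$ for all $u,v\in U$.
\end{lemma}
\begin{proof}
If $K^k$ is twice continuously differentiable, its Hessian has eigenvalues in $[\beta,B]=[c-\delta c,c+\delta c]$. Integrating along $[v,u]$ gives the claim. In general, mollify $K^k$ near this segment and pass to the limit. Mollification preserves both curvature bounds.
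\end{proof}

Now fix one stage. We work with sequences $X=(X^k)_{k\le T}$ that are constant for $k\le0$. For real $\tau$, let $\Delta^\tau$ be convolution with the Taylor coefficients of $(1-\lambda z)^\tau$, which are absolutely summable. Thus $(\Delta X)^k=X^k-\lambda X^{k-1}$ and $\Delta^\tau\Delta^{\tau'}=\Delta^{\tau+\tau'}$, and
\begin{equation}\label{eq:tele}
\sum_{k=1}^T\lambda^{-k}(\Delta X)^k=\lambda^{-T}X^T-X^0.
\end{equation}
Averaging with the weights~\eqref{eq:w} is the operator $W=\mu^a\Delta^{-a}$. Write $u$ for the sequence $(u^k)$ and let $y=Wu$, so that $y^0=u^0=x^{s-1}$ and $y^T=x^s$. Our test sequence is
\begin{equation}\label{eq:r}
r=\Delta^{1-a}(u-u^*)=\mu^{-a}\Delta(y-u^*).
\end{equation}
For a sequence $g$ that vanishes for $k\le0$, put
\[
[g]=\sum_{k=1}^T\lambda^{-k}\big\langle(\Delta^ag)^k,r^k\big\rangle .
\]

\begin{lemma}\label{lem:J}
Let $q^k\in\partial J(u^k)$ for $1\le k\le T$, and let $\omega q$ be the sequence $(\omega_kq^k)$, equal to zero for $k\le0$. Then
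\[
[\omega q]\ge\lambda^{-T}\big(J(y^T)-J(u^*)\big)-\big(J(u^0)-J(u^*)\big).
\]
\end{lemma}
\begin{proof}
Let $\alpha_l$ and $\alpha'_l$ be the coefficients of $(1-z)^a$ and $(1-\lambda z)^{1-a}$, extended by zero to $l<0$. Both sequences equal $1$ at $l=0$. For $l\ge1$ both are negative and nondecreasing, and all their partial sums from $l=0$ are positive. Expanding the two convolutions gives
\begin{equation}\label{eq:Z}
[\omega q]=\sum_{i=1}^T\lambda^{-i}\omega_i\sum_{j\le T}Z_{ij}\langle q^i,u^j-u^*\rangle,\qquad Z_{ij}=\sum_{k=i}^T\alpha_{k-i}\alpha'_{k-j}.
\end{equation}
The off-diagonal entries of $Z$ are nonpositive, because
\[
Z_{ij}=\sum_{l=0}^{T-i}\alpha_l\alpha'_{l+i-j}\le\alpha'_{i-j}\sum_{l=0}^{T-i}\alpha_l\le0\qquad(j<i),
\]
\[
Z_{ij}=\sum_{l=0}^{T-j}\alpha_{l+j-i}\alpha'_l\le\alpha_{j-i}\sum_{l=0}^{T-j}\alpha'_l\le0\qquad(j>i).
\]
The row sums are $\sum_{j\le T}Z_{ij}=\mu^{1-a}\sum_{l=0}^{T-i}\alpha_l\ge0$.

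The function $E_i(x)=J(x)-J(u^i)-\langle q^i,x-u^i\rangle$ is nonnegative and vanishes at $u^i$. Therefore $\sum_jZ_{ij}\big(E_i(u^j)-E_i(u^*)\big)\le0$. With $X^j=J(u^j)-J(u^*)$, this reads
\[
\sum_{j\le T}Z_{ij}\langle q^i,u^j-u^*\rangle\ge\sum_{j\le T}Z_{ij}X^j.
\]
Insert this in~\eqref{eq:Z} and reassemble the convolutions. The sequence $\omega$ is $W$ applied to the indicator of $\{k\ge1\}$, so $(\Delta^a\omega)^k=\mu^a$ for $k\ge1$. Hence
\[
[\omega q]\ge\sum_{k=1}^T\lambda^{-k}\mu^a(\Delta^{1-a}X)^k=\sum_{k=1}^T\lambda^{-k}(\Delta WX)^k=\lambda^{-T}(WX)^T-X^0.
\]
Here $(WX)^T$ is the term of index $T$. It is at least $J(y^T)-J(u^*)$ by Jensen's inequality.
\end{proof}

The next lemma describes the progress made in one stage.

\begin{lemma}\label{lem:stage}
Let $\Phi=L_\gamma(\cdot,0)$ and $\Lambda=(B_G+\gamma\|A\|^2)\mu^{2\sigma}$. Then
\begin{equation}\label{eq:stage}
\Phi(y^T)-F^*+\frac{\eta\Lambda}2\|y^T-u^*\|^2\le\lambda^T\big(\Phi(u^0)-F^*\big)+\frac{24\Lambda}{\eta^2}\Big(R^2+\lambda^T\|u^0-x^0\|^2\Big).
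\end{equation}
\end{lemma}
\begin{proof}
Let $S(x)=G(x)+\frac\gamma2\|Ax-b\|^2$ and $B_S=B_G+\gamma\|A\|^2$. Then $\Phi=S+J$ and $\Phi(u^*)=F^*$, and the choice of $\epsilon$ means that
\begin{equation}\label{eq:eps}
\frac\epsilon c\,B_S\mu^{2a}=\frac\eta2 .
\end{equation}
The linear term in~\eqref{eq:AP} is $\ell^k=\sum_{j=0}^{k-1}w_j\nabla S(\hat y^{k-j})$. By optimality there is $q^k\in\partial J(u^k)$ such that $g^k:=\ell^k+\omega_kq^k$ equals $-\frac1\epsilon\big(\nabla K^k(u^k)-\nabla K^k(\bar u^k)\big)$. Set $\ell^k=g^k=0$ for $k\le0$. Lemma~\ref{lem:sector} gives
\begin{equation}\label{eq:sec}
\Big\|\frac\epsilon cg^k+v^k\Big\|\le\delta\|v^k\|\qquad\mbox{for all }k\le T.
\end{equation}
We bound $[g]$ from below by convexity and from above by~\eqref{eq:sec}.

{\em Step 1: the lower bound.} For $k\ge1$ we have $(\Delta^a\ell)^k=\mu^a\nabla S(\hat y^k)$. By~\eqref{eq:r},
\[
[\ell]=\sum_{k=1}^T\lambda^{-k}\big\langle\nabla S(\hat y^k),\ \lambda(y^k-y^{k-1})+\mu(y^k-u^*)\big\rangle .
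\]
Convexity and smoothness give $\langle\nabla S(\hat y^k),y^k-x\rangle\ge S(y^k)-S(x)-\frac{B_S}2\|y^k-\hat y^k\|^2$ for every $x$. By~\eqref{eq:pred}, $y^k-\hat y^k=\mu^a(\Delta v)^k$. Take $x=y^{k-1}$ and $x=u^*$, use~\eqref{eq:tele}, and add Lemma~\ref{lem:J}. With~\eqref{eq:eps} we obtain
\begin{equation}\label{eq:Gamma}
\Gamma:=\frac\epsilon c\Big(\lambda^{-T}\big(\Phi(y^T)-F^*\big)-\big(\Phi(u^0)-F^*\big)\Big)\le\frac\epsilon c[g]+\frac\eta4\sum_{k=1}^T\lambda^{-k}\|(\Delta v)^k\|^2.
\end{equation}

{\em Step 2: Fourier representation.} For a square summable sequence $X$ on the integers, let $\widehat X(\varphi)=\sum_kX^ke^{{\rm i}k\varphi}$. Write $\int$ for the mean over $\varphi\in[-\pi,\pi]$. Put $\nu=\sqrt\lambda$ and $\zeta=1-\nu e^{{\rm i}\varphi}$. Then
\begin{equation}\label{eq:zeta}
2\,{\rm Re}\,\zeta=|\zeta|^2+\mu,\qquad\max\Big\{\frac\mu2,\frac{|\varphi|}\pi\Big\}\le|\zeta|\le2,\qquad\sum_k\nu^{|k|}e^{{\rm i}k\varphi}=\frac\mu{|\zeta|^2}.
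\end{equation}
In particular $\int|\zeta|^{-2}=1/\mu$. It follows that
\begin{equation}\label{eq:ints}
\int|\zeta|^{-3}\le\frac2{\mu^2},\qquad\int|\zeta|^{-1-2a}\le\Big(\frac\mu2\Big)^{-2a}\Big(1+\frac1{2a}\Big)\le\frac2{a\mu^{2a}}.
\end{equation}
For the second estimate we integrated $\max\{\mu/2,x\}^{-1-2a}$ over $x>0$.

Let $\tilde r^k=\nu^{-k}r^k$ and $\tilde g^k=\nu^{-k}g^k$ for $k\le T$, and let both vanish for $k>T$. These sequences are summable. Define real sequences $d$ and $h$ by
\[
\widehat d=\zeta^a\,\widehat{\tilde r},\qquad\widehat h=\bar\zeta^{\,a}\,\widehat{\tilde r},\qquad\mbox{and put}\quad P=\|\widehat d\|=\|\widehat h\|.
\]
Multiplication by $\zeta^\tau$ is a causal convolution, and on the indices $k\le T$ it represents $\Delta^\tau$ after the rescaling by $\nu^{-k}$. Multiplication by $\bar\zeta^{\,\tau}$ is its adjoint. Hence $h^k=0$ for $k>T$, and $[g]=\langle\tilde g,h\rangle_{\ell^2}$. Also $d^k=\nu^{-k}(\Delta(u-u^*))^k$ for $k\le T$.

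By~\eqref{eq:center} and the initialization,
\[
(\Delta(u-u^*))^k=v^k+\mu(x^0-u^*)+\mu\min\{1,\lambda^k\}(u^0-x^0)\qquad\mbox{for all }k\le T.
\]
So $\nu^{-k}v^k=d^k-f^k$ for $k\le T$, where $f$ is defined on all the integers by
\[
f^k=\mu\nu^{-T}\nu^{|k-T|}(x^0-u^*)+\mu\nu^{|k|}(u^0-x^0).
\]
Let $Q=\|\widehat f\|$ and $H=\lambda^{-T}R^2+\|u^0-x^0\|^2$. By~\eqref{eq:zeta} and~\eqref{eq:ints},
\begin{equation}\label{eq:Q}
Q^2\le\frac{2\mu^4H}{|\zeta|^4},\qquad\int|\zeta|Q^2\le4\mu^2H.
\end{equation}

{\em Step 3: the upper bound.} Since $h$ vanishes after $T$, inequality~\eqref{eq:sec} and Parseval's identity give
\begin{eqnarray}
\frac\epsilon c[g]&\le&-\langle d-f,h\rangle_{\ell^2}+\frac\delta2\Big(\|d-f\|_{\ell^2}^2+\|h\|_{\ell^2}^2\Big)\nonumber\\
&\le&\int\Big(-\big(\cos(2a\arg\zeta)-\delta\big)P^2+2PQ+\tfrac12Q^2\Big).\label{eq:up}
\end{eqnarray}
The function $x\mapsto\cos2ax$ is concave on $[0,\pi/2]$, with end values $1$ and $\cos\pi a=\delta$. This is where the value of $a$ is used. With $x=|\arg\zeta|<\pi/2$ and~\eqref{eq:zeta} we get
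\begin{equation}\label{eq:margin}
\cos2ax-\delta\ge2\eta\Big(\frac\pi2-x\Big)\ge2\eta\cos x=\eta\Big(|\zeta|+\frac\mu{|\zeta|}\Big).
\end{equation}
The last term of~\eqref{eq:Gamma} satisfies
\begin{equation}\label{eq:expl}
\frac\eta4\sum_{k=1}^T\lambda^{-k}\|(\Delta v)^k\|^2\le\frac\eta4\int|\zeta|^2(P+Q)^2\le\int\big(\eta|\zeta|P^2+2\eta Q^2\big).
\end{equation}
We also have
\[
2PQ\le\frac{\eta\mu}{2|\zeta|}P^2+\frac{2|\zeta|}{\eta\mu}Q^2,\qquad\frac12+2\eta\le\frac\pi2\le\frac{|\zeta|}{\eta\mu},
\]
where the second chain uses $\eta\le1/\pi$. Substituting \eqref{eq:up}--\eqref{eq:expl} in~\eqref{eq:Gamma} and using~\eqref{eq:Q}, we find
\begin{equation}\label{eq:almost}
\Gamma+\frac{\eta\mu}2\int\frac{P^2}{|\zeta|}\le\frac3{\eta\mu}\int|\zeta|Q^2\le\frac{12\mu}\eta H.
\end{equation}

{\em Step 4: the distance to $u^*$.} By~\eqref{eq:r}, $y-u^*=\mu^a\Delta^{-1}r$. So $\nu^{-T}(y^T-u^*)$ is the Fourier coefficient of index $T$ of $\mu^a\zeta^{-1}\widehat{\tilde r}$. The Cauchy--Schwarz inequality, \eqref{eq:ints} and $a\ge\eta$ give
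\[
\lambda^{-T}\|y^T-u^*\|^2\le\mu^{2a}\Big(\int|\zeta|^{-1-a}P\Big)^2\le\frac2\eta\int\frac{P^2}{|\zeta|}.
\]
Thus~\eqref{eq:almost} implies $\Gamma+\frac14\eta^2\mu\lambda^{-T}\|y^T-u^*\|^2\le12\mu H/\eta$. Multiplying by $\lambda^Tc/\epsilon=2\lambda^T\Lambda/(\eta\mu)$ gives~\eqref{eq:stage}.
\end{proof}

It remains to chain the stages together.

\medskip\noindent{\bf Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put $\mathcal E_\gamma(x)=L_\gamma(x,0)-F^*+D^2/\gamma$. Assumption~\ref{as:1}(iii) gives $F(x)-F^*\ge-D\|Ax-b\|$, and so
\[
\mathcal E_\gamma(x)\ge\frac\gamma4\|Ax-b\|^2\ge0.
\]
This has two consequences. First, $\mathcal E_{\gamma'}\le3\mathcal E_\gamma$ whenever $\gamma\le\gamma'\le2\gamma$. Second,
\begin{equation}\label{eq:conv}
|F(x)-F^*|+D\|Ax-b\|\le\mathcal E_\gamma(x)+2D\|Ax-b\|\le2\mathcal E_\gamma(x)+\frac{4D^2}\gamma.
\end{equation}
For $s\ge0$ let $\Lambda_s=B_G2^{-2\sigma s}+\gamma_0\|A\|^22^{-\sigma s}$, which is the value of $\Lambda$ in stage $s$. Define
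\[
V_s=\mathcal E_{\gamma_s}(x^s)+\frac{\eta\Lambda_s}2\|x^s-u^*\|^2,\qquad Y_s=\frac{72\Lambda_sR^2}{\eta^2}+\frac{D^2}{\gamma_s}.
\]
We have $\Lambda_s\le\Lambda_{s-1}$, $\gamma_{s-1}\le\gamma_s\le2\gamma_{s-1}$ and $Y_{s-1}\le4Y_s$. In every stage $\lambda^T\le e^{-M}$. Apply Lemma~\ref{lem:stage} with $\|x^{s-1}-x^0\|^2\le2\|x^{s-1}-u^*\|^2+2R^2$. By the choice of $M$,
\[
V_s\le e^{-M}\Big(3\mathcal E_{\gamma_{s-1}}(x^{s-1})+\frac{48\Lambda_{s-1}}{\eta^2}\|x^{s-1}-u^*\|^2\Big)+Y_s\le\frac{96e^{-M}}{\eta^3}V_{s-1}+Y_s\le\frac18V_{s-1}+Y_s.
\]
Since $\|Ax^0-b\|\le\|A\|R$, we also have $V_0\le|F(x^0)-F^*|+Y_0$. By induction,
\begin{equation}\label{eq:V}
V_s\le8^{-s}|F(x^0)-F^*|+2Y_s.
\end{equation}
By~\eqref{eq:conv}, the left side of~\eqref{eq:main} at $x^s$ is at most $2\cdot8^{-s}|F(x^0)-F^*|+8Y_s$. If $x^s$ is the latest point after $t$ auxiliary problems, then $t<M2^{s+2}$, so $2^{-s}\le4M/t$. This proves~\eqref{eq:main} with $C=O(M^3+M^2/\eta^2)$, and $1/\eta\le\pi B/\beta$ gives the stated bound on $C$.

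Finally, \eqref{eq:V} shows that $V_s/\Lambda_s$ is bounded, where we take $p^*=0$ and $D=0$ if $A=0$. Hence $\{x^s\}$ is bounded. Applying~\eqref{eq:main} with some $D>0$ gives $F(x^s)\to F^*$ and $Ax^s\to b$. Since $F$ is closed, every cluster point is a solution.
\end{proof}

\section{Lower Complexity Bound with Varying Core Functions}
Both results of this section rest on the fact that varying symmetric cores can imitate a fixed rotation. The same geometry underlies~\cite{KnyazevLashuk}. We identify $\RR^2$ with $\CC$.

\begin{lemma}\label{lem:rot}
For every $\ell\in\CC$ and $|\varphi|\le\theta$ there is a symmetric $2\times2$ matrix $H$ with eigenvalues in $[\beta,B]$ such that $H^{-1}\ell=e^{{\rm i}\varphi}\ell/\sqrt{\beta B}$.
\end{lemma}
\begin{proof}
Assume $\ell\ne0$. Let $\tau=\frac12(\frac1\beta+\frac1B)$ and $\kappa=(e^{{\rm i}\varphi}\cos\theta-1)\ell/\bar\ell$, and define $H^{-1}x=\tau(x+\kappa\bar x)$. This real linear map is symmetric, with eigenvalues $\tau(1\pm|\kappa|)$. Since $|\kappa|^2=1+\cos^2\theta-2\cos\theta\cos\varphi\le\delta^2$, they lie in $[1/B,1/\beta]$. Finally $\tau\cos\theta=1/\sqrt{\beta B}$.
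\end{proof}

\subsection{Divergence of VAPP-AL}
\begin{proposition}\label{prop:div}
Let $\beta<B$ and $\epsilon,\gamma,\rho>0$. Consider (P) on $U=\RR^2$ with $G(u)=\frac{h^2}2\|u\|^2$, $J=0$, $A=hI$ and $b=0$. For all small $h>0$ the step size condition $\epsilon<\beta/(B_G+\gamma\|A\|^2)$ of~\cite{ZZJ} holds. Yet there are an initial point and quadratic cores satisfying Assumption~\ref{as:2} for which the iterates of VAPP-AL grow geometrically.
\end{proposition}
\begin{proof}
The step size condition reads $\epsilon h^2(1+\gamma)<\beta$. At step $k$ take $K^k(u)=\frac12\langle H_ku,u\rangle$, where $H_k$ is given by Lemma~\ref{lem:rot} for the current linear term and $\varphi=\theta$. With $\chi=\epsilon e^{{\rm i}\theta}/\sqrt{\beta B}$, the iteration becomes
\[
u^{k+1}=u^k-\chi\big(h^2(1+\gamma)u^k+hp^k\big),\qquad p^{k+1}=p^k+\rho hu^{k+1}.
\]
Its eigenvalues are $1+hx$, where $x^2+\chi h(1+\gamma+\rho)x+\chi\rho=0$. As $h\to0$, one root tends to $\sqrt{|\chi|\rho}\,e^{{\rm i}(\theta-\pi)/2}$, whose real part is positive. So for small $h$ there is an eigenvalue of modulus greater than one. Start from a corresponding eigenvector.
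\end{proof}

This problem meets every assumption of~\cite{ZZJ}, so Theorem~2 of that paper is false as stated. The example does not concern cores with a constant Hessian, such as those in Section~5 of~\cite{ZZJ}.

\subsection{Lower bound for all price coordinators}
We now take $G=0$ and allow an arbitrary rule in place of the multiplier update.

\begin{definition}
A price coordinator is a deterministic rule of the following kind. It knows $b$, the dimensions, $\beta$, $B$ and bounds on $\|A\|$ and $\|u^0-u^*\|$. Before step $k$ it has observed $Au^0,\ldots,Au^{k-1}$. It then chooses any $p^k\in\RR^m$, any $\epsilon_k>0$, and the coefficients of an affine combination $\bar u^k\in U$ of $u^0,\ldots,u^{k-1}$. The subsystems return
\[
u^k=\arg\min_{u\in U}\ J(u)+\langle p^k,Au\rangle+\frac1{\epsilon_k}D_K^k(u,\bar u^k).
\]
After $t$ steps it chooses the coefficients of its output, an affine combination of $u^0,\ldots,u^t$.
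\end{definition}
VAPP-AL is a price coordinator. So is DA-VAPP, as one sees on dividing~\eqref{eq:AP} by $\omega_k$. The class also allows momentum, restarts, adaptive penalties and quasi-Newton updates of the multiplier.

\begin{theorem}\label{thm:lower}
Let $t\ge1$ and $R>0$. For every price coordinator there is an instance of (P) with $G=J=0$, $U=\RR^n$, blocks of dimension two, $\|A\|\le1$ and $\|u^0-u^*\|=R$, together with separable quadratic cores satisfying Assumption~\ref{as:2}, such that the output $x$ after $t$ steps obeys
\[
\|Ax-b\|\ge\frac R{8(t+1)^\sigma}.
\]
\end{theorem}
\begin{proof}
We first construct a hard spectrum in the sector of half-angle $\theta$, following the strategy of~\cite{VasinGasnikov} with a different region. For $|z|\ge1$ let $\psi(z)=-\frac18z(1-1/z)^{2\sigma}$, using the principal branch. If $z=e^{{\rm i}\varphi}$ with $0<\varphi<2\pi$, then $1-1/z=2\sin(\varphi/2)e^{{\rm i}(\pi-\varphi)/2}$. Therefore
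\[
|\psi(z)|\le\tfrac12,\qquad\arg\psi(z)=(1-\sigma)(\varphi-\pi)\in[-\theta,\theta].
\]
Let $z_0=1+1/t$ and $h_0=-\psi(z_0)$, so that $\frac18(t+1)^{-2\sigma}\le h_0\le\frac14$. The function $\xi=\psi+h_0$ vanishes at $z_0$. On the unit circle it satisfies $|\arg\xi|\le\theta$ and $h_0\le|\xi|\le1$.

Let $\Pi$ be a polynomial of degree at most $t$ with $\Pi(0)=1$. The function $z^{-t}\Pi(\xi(z))$ is analytic for $|z|>1$, bounded at infinity and continuous up to the circle. Its value at $z_0$ is $z_0^{-t}\ge1/e$. By Poisson's formula and the Cauchy--Schwarz inequality, the mean of $|\Pi(\xi)|^2$ against the harmonic measure of $z_0$ is at least $e^{-2}$. This mean depends only on the finitely many moments of $\xi^j\bar\xi^{\,l}$ with $0\le j,l\le t$. By Carath\'eodory's theorem, some finitely supported probability measure on the circle has the same moments. We thus obtain nodes $\xi_1,\ldots,\xi_N$ and weights $\pi_i\ge0$ with sum one such that
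\begin{equation}\label{eq:poly}
|\arg\xi_i|\le\theta,\qquad h_0\le|\xi_i|\le1,\qquad\sum_i\pi_i|\Pi(\xi_i)|^2\ge e^{-2}\quad\mbox{for all such }\Pi.
\end{equation}

Identify $\RR^n$ with $\CC^N$ and put
\[
\Xi={\rm diag}(\xi_i),\qquad A_0={\rm diag}(|\xi_i|^{1/2}),\qquad u^0=0,\qquad u^*=R(\sqrt{\pi_i})_{i},\qquad b_0=A_0u^*.
\]
Let $\mathcal K_j$ be the real span of $b_0,\Xi b_0,\ldots,\Xi^{j-1}b_0$. Then $\dim\mathcal K_j=j$ for $j\le t+1$. Indeed, $\Xi$ is invertible, so a linear dependence would give $\Pi(\Xi)b_0=0$ with $\Pi(0)=1$ and $\deg\Pi\le t$, contrary to~\eqref{eq:poly}. Choose an orthonormal basis $e_1,\ldots,e_n$ whose first $j$ vectors span $\mathcal K_j$ for each $j\le t+1$.

We take $A=OA_0$ and $b=Ob_0$, where $O:\RR^n\to\RR^{n+t}$ is a linear isometry. It is built during the run by the resisting oracle technique of~\cite{NY}. The vector $o_1=Oe_1$ is fixed first, which determines $b$. The vector $o_{k+1}=Oe_{k+1}$ is fixed once $p^k$ has been announced, and any remaining ones are fixed at the end. Each $o_j$ is a unit vector orthogonal to its predecessors and to all prices announced before it is chosen. The dimension $n+t$ leaves room for this.

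We claim that $A_0u^k\in\Xi\mathcal K_k$ for $1\le k\le t$. Suppose this holds before step $k$. Then $A_0u^j\in\mathcal K_k$ for $j<k$, so all observations so far depend only on $o_1,\ldots,o_k$. Hence $p^k$ is well defined. The later vectors $o_j$ are orthogonal to $p^k$, so
\[
q^k:=O^\top p^k=\sum_{j\le k}\langle o_j,p^k\rangle e_j\in\mathcal K_k.
\]
The linear term of the auxiliary problem is $A_0q^k$. In block $i$, choose the quadratic core given by Lemma~\ref{lem:rot} with $\varphi=\arg\xi_i$. Then
\[
A_0u^k=A_0\bar u^k-\frac{\epsilon_k}{\sqrt{\beta B}}\,\Xi q^k\in\Xi\mathcal K_k,
\]
which proves the claim.

It follows that $b_0-A_0x=\Pi(\Xi)b_0$ for a polynomial of degree at most $t$ with $\Pi(0)=1$. By~\eqref{eq:poly},
\[
\|Ax-b\|^2=R^2\sum_i\pi_i|\xi_i|\,|\Pi(\xi_i)|^2\ge\frac{R^2h_0}{e^2}\ge\frac{R^2}{64(t+1)^{2\sigma}}.
\]
\end{proof}

After rescaling $A$, Theorem~\ref{thm:lower} matches the term $\|A\|RD/t^\sigma$ of Theorem~\ref{thm:upper}. It also matches the term $B_GR^2/t^{2\sigma}$. To see this, drop the constraint and minimize $G(u)=\frac{B_G}2\|Au-b\|^2$. Every gradient of $G$ is $A^\top$ times a vector computed from $Au$, so DA-VAPP is again a price coordinator. For any price coordinator the theorem gives an instance with $G(x)-\min G\ge B_GR^2/(128(t+1)^{2\sigma})$.

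\begin{remark}{\rm
The constants in both theorems stay bounded as $B/\beta\to1$. Hence, over a horizon $t$, the classical rates survive up to a constant factor if and only if $B/\beta=1+O(1/\log t)$.}
\end{remark}

\begin{remark}{\rm
The loss remains polynomial when all blocks are scalar. Let $V:\CC\to\RR^3$ be the isometry with rows $\sqrt{2/3}\,(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, $j=0,1,2$. If $E={\rm diag}\big(1+2\,{\rm Re}(\kappa e^{-2\pi{\rm i}j/3})\big)$, then $V^\top EVx=x+\kappa\bar x$. So diagonal cores with inverse Hessian $\tau E$ reproduce the maps in the proof of Lemma~\ref{lem:rot} for $|\kappa|\le\delta/2$. Replace $A$ by $AV^\top$ and $u^*$ by $Vu^*$, block by block. The same proof then gives Theorem~\ref{thm:lower} for scalar blocks, with $\arcsin(\delta/2)$ in place of $\theta$.}
\end{remark}

\section{Conclusion}
Core functions can vary arbitrarily within uniform curvature bounds, as proposed in~\cite{ZZJ}, but the classical multiplier update does not tolerate this. DA-VAPP does. Its rates are $t^{-(1-\theta/\pi)}$ with coupling constraints and $t^{-(2-2\theta/\pi)}$ without them, and both are optimal among deterministic price coordinators.

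The lower bound does not cover randomized coordinators, or methods that override the cores by correcting each step in a fixed metric of their own. We have shown that all cluster points of $\{x^s\}$ are optimal, but not that the whole sequence converges. The exact exponent when every block is scalar is also left open.

\end{document}
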